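# A Short Proof of the Training-Conditional Coverage of Full Conformal Inference in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs and Candès (2025) studied $L_2$-regularized regression when the dimension is proportional to the sample size. They proved that the training-conditional coverage of full conformal inference converges to the target level, even if the regularization is tuned on the training set alone. They also found the exact limiting undercoverage of the method that omits the test point from the fit. We give a short, self-contained proof of these results, for the squared loss and robust losses together and under weaker assumptions. Its main tool is an elementary lemma equating averages over the sample with conditional expectations over the test point. Combined with strong convexity, this lemma gives the coverage of full conformal inference without identifying any limiting distribution. Applied to three exact identities, it also gives the limit for the uncorrected method. No asymptotic theory of M-estimators or of Stieltjes transforms is invoked.

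## 1 Introduction

Suppose that a regression model is fit to data $\{(X_i,Y_i)\}_{i=1}^n$ and that we want a set containing a new response $Y_{n+1}$ with probability $1-\alpha$. The uncorrected approach surrounds the prediction with a quantile of the absolute training residuals. Overfitting makes those residuals too small. Full conformal inference (Vovk et al., 2005) repairs this by refitting with each candidate value of $Y_{n+1}$, so that the test point is overfit in the same way as the others.

The classical guarantee for this method averages over the training set. Conditionally on that set, coverage can fail badly (Bian and Barber, 2023), although a slightly inflated set is asymptotically conservative for stable algorithms (Liang and Barber, 2023). Gibbs and Candès (2025, Theorems 2–4) gave a sharp answer for $L_2$-regularized linear regression in proportional dimension:

- the training-conditional coverage of full conformal inference tends to $1-\alpha$;
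- this persists when the regularization level is chosen from the training data;
- the coverage of the uncorrected set tends to an explicit constant below $1-\alpha$.

In this article we reprove all three statements. Besides elementary probability and linear algebra, we use the central limit theorem and the textbook bound on the norm of a sub-Gaussian matrix. The conjectures of Gibbs and Candès on the LASSO and quantile regression are not addressed.

## 2 Coverage from stability and from exact asymptotics

The original proof first finds the limiting law of the residuals and deduces everything from it. For ridge regression, this goes through the resolvent limits of Rubio and Mestre (2011). For robust losses, it imports the theory of El Karoui (2018), which combines leave-one-observation-out expansions, leave-one-predictor-out expansions and concentration estimates. Data-dependent regularization is then handled by making the approximations uniform in the penalty.

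For the first statement alone, the most direct earlier route we know is Theorem 3.9 of Amann (2025). It gives exact asymptotic conditional coverage for any symmetric score that is stable, is stochastically bounded, and has a stochastically bounded conditional density. That theorem does not cover a penalty tuned without the test point, which breaks the symmetry, and it does not address the uncorrected set.

Our proof of the first two statements is also a stability argument. Lemma 1 is a version of the second-moment calculation of Rogers and Wagner (1978) and Devroye and Wagner (1979); see Steinberger and Leeb (2023) for related results on prediction intervals. Obtaining stability from strong convexity goes back to Bousquet and Elisseeff (2002). What we add is the observation that exchangeability makes each residual Hölder continuous along the regularization path. Tuning then costs only a finite grid.

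For the third statement, the proximal representation, the trace identity and the limiting system are due to El Karoui et al. (2013) and El Karoui (2013, 2018). Three other parts of our derivation have close precedents:

- The three relations from which we obtain the system appear, for Gaussian designs, in Appendix D of Pintelas (2026).
- Bounding a coefficient by freezing that coordinate is a device used by Han and Shen (2023).
- Our uniqueness argument is inspired by the Hilbert space viewpoint of Bellec and Koriyama (2023), though it needs only one monotonicity inequality.

The saving here comes from reusing Lemma 1. It shows that the random, finite-sample parameters nearly solve the limiting system, and uniqueness then forces them to converge. We need no separate concentration argument for these parameters and no leave-one-predictor-out expansion.

## 3 Setting and assumptions

Fix $\alpha\in(0,1)$, write $m=n+1$, and let $d/n\to\gamma\in(0,\infty)$. For $\tau>0$, the augmented fit and the training fit are

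$$\hat\beta^y=\operatorname*{argmin}_{\beta\in\mathbb R^d}\ \frac1m\sum_{i=1}^n\ell(Y_i-X_i^\top\beta)+\frac1m\ell(y-X_m^\top\beta)+\tau\|\beta\|^2,$$

$$\hat\beta_{(m)}=\operatorname*{argmin}_{\beta\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\ell(Y_i-X_i^\top\beta)+\tau\|\beta\|^2 .$$

With $\operatorname{Quantile}(1-\alpha,P)=\inf\{t:P((-\infty,t])\ge1-\alpha\}$, the two prediction sets are

$$\hat C_{\rm full}=\Big\{y:|y-X_m^\top\hat\beta^y|\le\operatorname{Quantile}\Big(1-\alpha,\ \frac1m\sum_{i=1}^n\delta_{|Y_i-X_i^\top\hat\beta^y|}+\frac1m\delta_{|y-X_m^\top\hat\beta^y|}\Big)\Big\},$$

$$\hat C_{\rm uncorr.}=\Big\{y:|y-X_m^\top\hat\beta_{(m)}|\le\operatorname{Quantile}\Big(1-\alpha,\ \frac1n\sum_{i=1}^n\delta_{|Y_i-X_i^\top\hat\beta_{(m)}|}\Big)\Big\}.$$

**Assumptions:**

1. The loss $\ell$ is convex and twice differentiable, with $\operatorname{sign}\ell'(r)=\operatorname{sign}r$. For some $L<\infty$, the function $\ell''$ is bounded by $L$ and is $L$-Lipschitz.
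2. $X_i=\lambda_iW_i$. The $\lambda_i$ are i.i.d., positive and bounded. The entries $W_{ij}$ are i.i.d. and sub-Gaussian, with mean zero and variance one.
3. $Y_i=X_i^\top\beta^*+\epsilon_i$. The $\epsilon_i$ are i.i.d. with a bounded density $f_\epsilon$ and $\mathbb E[\ell'(\epsilon_i)^4]<\infty$. The $\sqrt d\beta_j^*$ are i.i.d. with second moment $B$ and finite fourth moment.

The four families $\lambda,W,\epsilon,\sqrt d\beta^*$ are independent, and the laws of their entries do not depend on $n$.

These conditions contain both settings of Gibbs and Candès: the squared loss with eight moments, and losses with three bounded derivatives, for which the noise needs no moments. We do not use their symmetry and unimodality conditions on the noise, or their convex concentration condition on $W$.

**Additional notation:** Let $\zeta_i=(\lambda_i,W_i,\epsilon_i)$ and $\mathcal F=\sigma(\beta^*,\zeta_1,\dots,\zeta_n)$. Let $X$ be the $m\times d$ design matrix. Norms are Euclidean or operator norms, and scalar functions act on vectors entrywise. For $\rho>0$, put

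$$\tilde J(\beta)=\sum_{i=1}^n\ell(Y_i-X_i^\top\beta)+\frac\rho2\|\beta\|^2,\qquad J(\beta)=\tilde J(\beta)+\ell(Y_m-X_m^\top\beta).$$

Call their minimizers $\tilde\beta$ and $\hat\beta$, and their residual vectors $\tilde R=Y-X\tilde\beta$ and $R=Y-X\hat\beta$, both in $\mathbb R^m$. Thus $\hat\beta=\hat\beta^{Y_m}$ when $\rho=2m\tau$, and $\tilde\beta=\hat\beta_{(m)}$ when $\rho=2n\tau$. When the penalty varies we index it by $s=m/\rho$ and write $\hat\beta(s)$ and $R(s)$, with $R(0)=Y$.

## 4 Results

Assumptions 1–3 are in force throughout. Complete proofs are in the Appendix.

### 4.1 Full conformal inference with fixed or data-dependent regularization

Call real statistics $\xi_1,\dots,\xi_m$ *symmetric* if $\xi_i=\xi(\zeta_i;\{\zeta_j\}_{j\ne i},\beta^*)$ for a function $\xi$ that ignores the order of the other points. Call them *stable* if $\xi_1$ differs by $o_{\mathbb P}(1)$ from an $\mathcal F$-measurable variable. In words, the test point has little effect on the statistic of a training point.

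**Lemma 1.** *If $\xi_1,\dots,\xi_m$ are symmetric and stable, and $\xi_1$ is uniformly integrable as $n$ varies, then*

$$\mathbb E\,\Big|\frac1m\sum_{i=1}^m\xi_i-\mathbb E[\xi_m\mid\mathcal F]\Big|\to0 .$$

To apply this to the residuals we need three consequences of strong convexity. In the first two, convexity controls the whole residual vector and exchangeability divides the bound among its coordinates.

**Lemma 2.** *Fix $s_0>0$.*

1. *For any deterministic sequence $\rho\ge m/s_0$, we have $\|\hat\beta-\tilde\beta\|=O_{\mathbb P}(n^{-1/2})$, $\|R-\tilde R\|=O_{\mathbb P}(1)$ and $R_1-\tilde R_1=O_{\mathbb P}(n^{-1/2})$.*
2. *There are symmetric statistics $V_i=O_{\mathbb P}(1)$ such that $|R_i(s)-R_i(u)|\le V_i|s-u|^{1/2}$ for all $s,u\in[0,s_0]$.*
3. *The function $F_s(t)=\mathbb P(|R_m(s)|\le t\mid\mathcal F)$ is $C_0$-Lipschitz in $t$, for a constant $C_0$ not depending on $n$ or on $s\in(0,s_0]$.*

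Together, these lemmas show that the empirical distribution of the absolute residuals is close to $F_s$, uniformly in $s$. The rank of the test residual is therefore nearly uniform given the training data.

**Theorem 1.** *Let $\tau$ be a positive constant, or any function of the training data such that $\mathbb P(\tau\ge\tau_0)\to1$ for some $\tau_0>0$. Then*

$$\mathbb P\big(Y_{n+1}\in\hat C_{\rm full}\mid\{(X_i,Y_i)\}_{i=1}^n\big)\xrightarrow{\mathbb P}1-\alpha .$$

### 4.2 Undercoverage of the uncorrected method

Now fix $\tau>0$ and take $\rho=2n\tau$. Define the $\mathcal F$-measurable quantities

$$\Delta=\beta^*-\tilde\beta,\qquad N_n=\|\Delta\|,\qquad c_n=\operatorname{tr}\Big[\Big(\sum_{j=1}^n\ell''(\tilde R_j)X_jX_j^\top+\rho I_d\Big)^{-1}\Big]\le\frac d\rho .$$

For $\kappa\ge0$, the proximal map $\operatorname{prox}(\kappa\ell)$ is the inverse of the increasing bijection $r\mapsto r+\kappa\ell'(r)$. The next lemma says that including the test point shrinks its residual by such a map. It also shows that $\Delta$ has no large coordinates, so that the central limit theorem applies to $\tilde R_m=\epsilon_m+\lambda_mW_m^\top\Delta$.

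**Lemma 3.** *Let $\bar R=\operatorname{prox}(\lambda_m^2c_n\ell)(\tilde R_m)$. Then $R_m-\bar R\xrightarrow{\mathbb P}0$. Moreover, $\mathbb E\sum_j\Delta_j^4=O(1/n)$.*

This suggests a scalar model. Let $(\lambda,\epsilon)$ be a copy of $(\lambda_1,\epsilon_1)$, independent of $Z\sim\mathcal N(0,1)$. For $c,N\ge0$, put

$$S=\operatorname{prox}(\lambda^2c\ell)(\epsilon+\lambda NZ),\qquad U=\lambda\ell'(S),\qquad \nu=\mathbb E\,\frac{\lambda^2\ell''(S)}{1+c\lambda^2\ell''(S)} .$$

In this notation, El Karoui's system is

$$c\,(2\tau+\nu)=\gamma,\qquad\gamma^2N^2=c^2\big(\gamma\,\mathbb E[U^2]+4\tau^2B\big).\tag{4.1}$$

**Lemma 4.** *The system (4.1) has at most one solution in $[0,\infty)^2$, and any solution has $c,N>0$.*

To reach (4.1), let $H=\nabla^2J(\hat\beta)$ and $h_i=\ell''(R_i)X_i^\top H^{-1}X_i$. Expand $\operatorname{tr}(H^{-1}H)=d$, and multiply the first-order condition $\rho\hat\beta=\sum_i\ell'(R_i)X_i$ by $\beta^*$ and by $\beta^*-\hat\beta$. This gives the exact identities

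$$\begin{aligned}
d-\rho\operatorname{tr}H^{-1}&=\textstyle\sum_{i=1}^m h_i,\\
\rho\,\hat\beta^\top\beta^*&=\textstyle\sum_{i=1}^m\ell'(R_i)X_i^\top\beta^*,\\
\rho\,\hat\beta^\top(\beta^*-\hat\beta)&=\textstyle\sum_{i=1}^m\ell'(R_i)(R_i-\epsilon_i).
\end{aligned}\tag{4.2}$$

Lemma 1 turns each sum into an expectation over the test point, and Lemma 3 lets us evaluate it.

**Lemma 5.** *The system (4.1) has a solution $(c_\infty,N_\infty)$, and $(c_n,N_n)\xrightarrow{\mathbb P}(c_\infty,N_\infty)$. Let $S_\infty=\operatorname{prox}(\lambda^2c_\infty\ell)(\epsilon+\lambda N_\infty Z)$. For every bounded continuous $\psi$,*

$$\mathbb E[\psi(\tilde R_m,\bar R)\mid\mathcal F]\xrightarrow{\mathbb P}\mathbb E[\psi(\epsilon+\lambda N_\infty Z,S_\infty)].$$

The uncorrected method thus compares an unshrunken test residual with a quantile of shrunken ones.

**Theorem 2.** *Fix $\tau>0$, and let $c_\infty,N_\infty>0$ be the unique solution of (4.1). Then*

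$$\mathbb P\big(Y_{n+1}\in\hat C_{\rm uncorr.}\mid\{(X_i,Y_i)\}_{i=1}^n\big)\xrightarrow{\mathbb P}\mathbb P\big(|\epsilon+\lambda N_\infty Z|\le\operatorname{Quantile}(1-\alpha,|S_\infty|)\big)<1-\alpha .$$

*The constants are those of Gibbs and Candès, in the sense that $\|\beta^*-\hat\beta_{(m)}\|\xrightarrow{\mathbb P}N_\infty$ and*

$$(Y_m-X_m^\top\hat\beta^{Y_m})-\operatorname{prox}(\lambda_m^2c_\infty\ell)(Y_m-X_m^\top\hat\beta_{(m)})\xrightarrow{\mathbb P}0 .$$

For $\ell(r)=r^2$ we have $S_\infty=(\epsilon+\lambda N_\infty Z)/(1+2\lambda^2c_\infty)$, which is their formula for ridge regression. Hence Theorems 1 and 2 contain Theorems 2, 3 and 4 of Gibbs and Candès (2025).

## References

Amann, N. (2025). Conditional validity and a fast approximation formula of full conformal prediction sets. arXiv:2508.05272.

Bellec, P. C. and Koriyama, T. (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.

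Bian, M. and Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics* 17.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research* 2.

Devroye, L. and Wagner, T. J. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory* 25.

El Karoui, N. (2013). Asymptotic behavior of unregularized and ridge-regularized high-dimensional robust regression estimators: rigorous results. arXiv:1311.2445.

El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probability Theory and Related Fields* 170.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences* 110.

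Gibbs, I. and Candès, E. J. (2025). Characterizing the training-conditional coverage of full conformal inference in high dimensions. arXiv:2502.20579.

Han, Q. and Shen, Y. (2023). Universality of regularized regression estimators in high dimensions. *Annals of Statistics* 51.

Liang, R. and Barber, R. F. (2023). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295.

Pintelas, E. (2026). The variance of cross-validation in the proportional regime: exact laws and critical learners. arXiv:2612.41595.

Rogers, W. H. and Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics* 6.

Rubio, F. and Mestre, X. (2011). Spectral convergence for a general class of random matrices. *Statistics & Probability Letters* 81.

Steinberger, L. and Leeb, H. (2023). Conditional predictive inference for stable algorithms. *Annals of Statistics* 51.

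Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

## A Notation and standard facts

The letter $C$ denotes constants that do not depend on $n$. It suffices to prove both coverage limits conditionally on $\mathcal F$. Indeed, conditional probabilities are bounded, so they then converge in $L_1$, and the tower property applies.

We use the following facts.

*Strong convexity.* For $J$, and likewise for $\tilde J$,

$$\rho\|\beta_1-\beta_2\|\le\|\nabla J(\beta_1)-\nabla J(\beta_2)\|.\tag{A.1}$$

*Exchangeability.* If $A_1,\dots,A_k\ge0$ are exchangeable, at most $k/K$ of them exceed $K$ times their average. Hence

$$\mathbb P\Big(A_1>\frac Kk\sum_iA_i\Big)\le\frac1K.\tag{A.2}$$

*The proximal map.* Since $r\mapsto r+\kappa\ell'(r)$ has slope at least one,

$$|\operatorname{prox}(\kappa\ell)(x)-r|\le|x-r-\kappa\ell'(r)|\qquad\text{for all }x,r.\tag{A.3}$$

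In particular, $\operatorname{prox}(\kappa\ell)(x)$ is jointly continuous in $(\kappa,x)$.

*The design.* We have $\|X\|\le C(\sqrt m+\sqrt d+t)$ with probability at least $1-2e^{-t^2}$, by Theorem 4.4.5 of Vershynin (2018) applied to $W$. Thus $\|X\|/\sqrt n$ is bounded in every $L_p$, and lies below a constant with probability tending to one. Note that $\|X_i\|\le\|X\|$.

Finally, let $w$ have i.i.d. entries distributed as $W_{11}$. For a fixed vector $v$ and symmetric matrix $A$, direct expansion gives

$$\mathbb E(v^\top w)^4\le C\|v\|^4,\qquad\mathbb E(w^\top Aw-\operatorname{tr}A)^2\le C\operatorname{tr}(A^2).\tag{A.4}$$

## B Proofs for Section 4.1

### B.1 Proof of Lemma 1

Clipping at $\pm K$ preserves symmetry and stability. By uniform integrability, we may therefore assume that the $\xi_i$ are uniformly bounded.

Let $\mathbb E_i$ integrate out $\zeta_i$ alone, so that $\mathbb E_m=\mathbb E[\,\cdot\mid\mathcal F]$. Write $\approx$ for equality up to $o(1)$ in $L_2$. Since $\mathbb E_m$ is an orthogonal projection, stability gives $\xi_1\approx\mathbb E_m\xi_1$. By symmetry, $\xi_m\approx\mathbb E_1\xi_m$ and $g:=\mathbb E_1\mathbb E_m\xi_1=\mathbb E_1\mathbb E_m\xi_m$. In particular $\mathbb E_m\xi_m\approx g$. Therefore

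$$\begin{aligned}
\mathbb E\Big(\frac1m\sum_i\xi_i-\mathbb E_m\xi_m\Big)^2
&=\mathbb E[\xi_1\xi_m]-2\,\mathbb E[\xi_1\,\mathbb E_m\xi_m]+\mathbb E[(\mathbb E_m\xi_m)^2]+O(1/m)\\
&=\mathbb E[(\mathbb E_m\xi_1)(\mathbb E_1\xi_m)]-2\,\mathbb E[\xi_1g]+\mathbb E[g^2]+o(1).
\end{aligned}$$

Integrating out $\zeta_1$ and $\zeta_m$ shows that each of the last three expectations equals $\mathbb E[g^2]$. ∎

### B.2 Proof of Lemma 2

We have $Y_1=O_{\mathbb P}(1)$. Also $\|\ell'(Y)\|=O_{\mathbb P}(\sqrt n)$, because $|\ell'(Y_i)|\le|\ell'(\epsilon_i)|+L|X_i^\top\beta^*|$. So $Q:=\|X\|\,\|\ell'(Y)\|/m=O_{\mathbb P}(1)$. Comparing each minimizer with $0$ in (A.1) gives

$$\|\hat\beta\|\le sQ,\qquad\|\tilde\beta\|\le sQ.$$

*Part 1.* Since $X_m$ is independent of $\tilde\beta$, it follows that $\tilde R_m=O_{\mathbb P}(1)$. As $\nabla J(\tilde\beta)=-\ell'(\tilde R_m)X_m$, (A.1) gives

$$\|\hat\beta-\tilde\beta\|\le|\ell'(\tilde R_m)|\,\|X\|/\rho=O_{\mathbb P}(n^{-1/2}).$$

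Multiplying by $\|X\|$ gives $\|R-\tilde R\|=O_{\mathbb P}(1)$. Now apply (A.2) to $(R_j-\tilde R_j)^2$, $j\le n$. For later use, note that $R_m=O_{\mathbb P}(1)$ as well, and so $R_1=O_{\mathbb P}(1)$.

*Part 2.* For $s,u>0$, the gradient at $\hat\beta(u)$ of the objective with parameter $s$ is $(m/s-m/u)\hat\beta(u)$. By (A.1),

$$\|\hat\beta(s)-\hat\beta(u)\|\le|1-s/u|\,\|\hat\beta(u)\|\le|s-u|\,Q.$$

So $s\mapsto R(s)$ is $\|X\|Q$-Lipschitz on $[0,s_0]$. Put

$$V_i^2=\int_0^{s_0}\Big(\frac{dR_i}{ds}\Big)^2ds .$$

Then $\sum_iV_i^2\le s_0\|X\|^2Q^2=O_{\mathbb P}(n)$, so $V_i=O_{\mathbb P}(1)$ by (A.2). The Hölder bound is the Cauchy–Schwarz inequality.

*Part 3.* Fix $\mathcal F$ and $X_m$. Let $\beta_y$ and $r_y=y-X_m^\top\beta_y$ be the fit and test residual when $Y_m=y$. Since $\nabla\tilde J(\beta_y)=\ell'(r_y)X_m$, (A.1) gives

$$|y-z|\le|r_y-r_z|+\|X_m\|\,\|\beta_y-\beta_z\|\le\big(1+L\|X_m\|^2/\rho\big)|r_y-r_z|.$$

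Thus, for any interval $I$, the set $\{y:r_y\in I\}$ has diameter at most $(1+L\|X_m\|^2/\rho)|I|$. The conditional density of $Y_m$ is at most $\|f_\epsilon\|_\infty$, and $\mathbb E\|X_m\|^2/\rho\le Cs_0$. Hence $\mathbb P(R_m\in I\mid\mathcal F)\le C|I|$, which proves the claim. ∎

### B.3 Proof of Theorem 1

Let $s_0=1/(2\tau_0)$, and let $\hat F_s$ be the empirical distribution function of $|R_1(s)|,\dots,|R_m(s)|$. We first show that

$$\mathcal E:=\sup_{0<s\le s_0}\ \sup_t|\hat F_s(t)-F_s(t)|\xrightarrow{\mathbb P}0.\tag{B.1}$$

Fix $\delta>0$. Let $\chi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[\delta,\infty)$, and be linear in between. Put

$$D(s,t)=\frac1m\sum_{i=1}^m\chi(|R_i(s)|-t)-\mathbb E\big[\chi(|R_m(s)|-t)\mid\mathcal F\big].$$

Since $\mathbf 1\{x\le t\}\le\chi(x-t)\le\mathbf 1\{x\le t+\delta\}$, Lemma 2(3) gives $\mathcal E\le C_0\delta+\sup|D|$.

For fixed $(s,t)$, Lemmas 1 and 2(1) give $\mathbb E|D(s,t)|\to0$. Apply this on a finite grid of mesh $\eta$ in $(0,s_0]\times[-\delta,T]$, and use Lemma 2(2) between grid points. For $t<-\delta$ we have $D=0$. For $t>T$, the $i$th summand equals $1$ unless $|Y_i|+V_i\sqrt{s_0}>T$. Hence

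$$\mathbb E\sup|D|\le o(1)+2\,\mathbb E\min\Big\{1,\frac{V_m\sqrt\eta+\eta}\delta\Big\}+2\,\mathbb P\big(|Y_m|+V_m\sqrt{s_0}>T\big).$$

Let $n\to\infty$, and then $\eta\to0$ and $T\to\infty$. This gives $\mathbb E\sup|D|\to0$. Since $\delta$ was arbitrary, (B.1) follows.

Replacing $\tau$ by $\max\{\tau,\tau_0\}$ changes the coverage only on a training event of vanishing probability. So we may assume that $s=1/(2\tau)\le s_0$. By the definition of the quantile,

$$Y_m\in\hat C_{\rm full}\iff\hat F_s\big(|R_m(s)|-\big)<1-\alpha,$$

where the minus sign denotes a left limit. The quantity $\hat F_s(|R_m(s)|-)$ is within $\mathcal E$ of $F_s(|R_m(s)|)$. The latter is exactly uniform given $\mathcal F$, because $s$ is $\mathcal F$-measurable and $F_s$ is continuous. Thus, for every $\delta>0$,

$$\big|\mathbb P(Y_m\in\hat C_{\rm full}\mid\mathcal F)-(1-\alpha)\big|\le\delta+\mathbb P(\mathcal E>\delta\mid\mathcal F)=\delta+o_{\mathbb P}(1).\qquad∎$$

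## C Proofs for Section 4.2

Throughout this section, $\rho=2n\tau$.

### C.1 Proof of Lemma 3

*A perturbation bound.* For $a\in[0,\infty)^n$, let $G(a)=(\sum_{j\le n}a_jX_jX_j^\top+\rho I_d)^{-1}$, so that $\|G(a)\|\le1/\rho$. Put $\tilde a_j=\ell''(\tilde R_j)$ and $\tilde G=G(\tilde a)$. We claim that any random $a$ with $\|a-\tilde a\|=O_{\mathbb P}(1)$, even one depending on the test point, satisfies

$$\operatorname{tr}G(a)=c_n+o_{\mathbb P}(1),\qquad X_m^\top G(a)X_m=\lambda_m^2c_n+o_{\mathbb P}(1).\tag{C.1}$$

The identity $\tilde G-G(a)=\sum_j(a_j-\tilde a_j)G(a)X_jX_j^\top\tilde G$ and the Cauchy–Schwarz inequality give

$$|\operatorname{tr}(\tilde G-G(a))|\le\sqrt n\,\|a-\tilde a\|\,\frac{\|X\|^2}{\rho^2},$$

$$|X_m^\top(\tilde G-G(a))X_m|\le\|a-\tilde a\|\,\frac{\|X\|^2}\rho\,\max_{j\le n}|X_j^\top\tilde GX_m|.$$

The first bound is $O_{\mathbb P}(n^{-1/2})$. As $X_m$ is independent of $\mathcal F$, (A.4) gives

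$$\mathbb E\sum_{j\le n}(X_j^\top\tilde GX_m)^4\le\frac{Cn\,\mathbb E\|X_1\|^4}{\rho^4}=O(1/n),\qquad\mathbb E(X_m^\top\tilde GX_m-\lambda_m^2c_n)^2\le\frac{Cd}{\rho^2}=O(1/n).$$

This proves (C.1).

*The test residual.* Take the secant slopes $a_j=\int_0^1\ell''(\tilde R_j+u(R_j-\tilde R_j))\,du$. They satisfy $\|a-\tilde a\|\le L\|R-\tilde R\|=O_{\mathbb P}(1)$ and

$$\ell'(R_j)-\ell'(\tilde R_j)=-a_jX_j^\top(\hat\beta-\tilde\beta).$$

Subtracting the first-order conditions of $J$ and $\tilde J$ therefore gives $\hat\beta-\tilde\beta=\ell'(R_m)G(a)X_m$. Hence

$$\tilde R_m=R_m+\ell'(R_m)\,X_m^\top G(a)X_m.\tag{C.2}$$

By (A.3) and (C.1),

$$|\bar R-R_m|\le|\ell'(R_m)|\,\big|X_m^\top G(a)X_m-\lambda_m^2c_n\big|=o_{\mathbb P}(1).$$

*The coordinates of $\Delta$.* Let $\beta^{[j]}$ minimize $\tilde J$ on the hyperplane $\{\beta:\beta_j=\beta_j^*\}$, and let $r^{[j]}\in\mathbb R^n$ be its training residuals. Compare with $\beta^*$ in (A.1), on the whole space and on this hyperplane. This gives

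$$\max\{N_n,\|\beta^{[j]}-\beta^*\|\}\le\Lambda:=\|\beta^*\|+\|X\|\,\|\ell'(\epsilon_{1:n})\|/\rho.\tag{C.3}$$

Consequently $\|\ell'(r^{[j]})\|\le\|\ell'(\epsilon_{1:n})\|+L\|X\|\Lambda$. Since $X$ is independent of the noise and of $\beta^*$, we obtain $\mathbb E\Lambda^4=O(1)$ and $\mathbb E\|\ell'(r^{[j]})\|^4=O(n^2)$.

Only the $j$th coordinate of $\nabla\tilde J(\beta^{[j]})$ can be nonzero. So (A.1) also gives

$$|\Delta_j|\le\|\beta^{[j]}-\tilde\beta\|\le|\beta_j^*|+\frac1\rho\Big|\sum_{i\le n}W_{ij}\,\lambda_i\ell'(r_i^{[j]})\Big|.$$

The residuals $r_i^{[j]}=\epsilon_i+X_i^\top(\beta^*-\beta^{[j]})$ do not involve the $j$th column of $W$. Thus (A.4) yields $\mathbb E\Delta_j^4=O(n^{-2})$, uniformly in $j$. ∎

### C.2 Proof of Lemma 4

By (A.3) with $r=\epsilon$, both $S-\epsilon$ and $U$ are square integrable. Let $Z^*$ be any centered variable that is jointly Gaussian with $Z$, with $(Z,Z^*)$ independent of $(\lambda,\epsilon)$. The definition of $S$ and Gaussian integration by parts give

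$$S=\epsilon+\lambda(NZ-cU),\qquad\mathbb E[UZ^*]=\nu N\,\mathbb E[ZZ^*].\tag{C.4}$$

At a solution of (4.1), the first equation forces $c>0$. Since $\epsilon+\lambda NZ\ne0$ almost surely, we have $U\neq0$ almost surely, and the second equation forces $N>0$.

Take two solutions $(c_k,N_k)$, $k=1,2$, and build $S_k,U_k$ from the same $(\lambda,\epsilon,Z)$. Put $\sigma_k=N_k/c_k$ and $b=4\tau^2B/\gamma$. Then (4.1) and (C.4) give

$$\mathbb E[U_kZ]=\gamma\sigma_k-2\tau N_k,\qquad\mathbb E[U_k^2]+b=\gamma\sigma_k^2.$$

By Cauchy–Schwarz, $\mathbb E[U_1U_2]+b\le\gamma\sigma_1\sigma_2$. Since $\ell'$ is nondecreasing,

$$\begin{aligned}
0&\le\mathbb E\big[(\ell'(S_1)-\ell'(S_2))(S_1-S_2)\big]\\
&=(N_1-N_2)\,\mathbb E[(U_1-U_2)Z]-c_1\mathbb E[U_1^2]-c_2\mathbb E[U_2^2]+(c_1+c_2)\mathbb E[U_1U_2]\\
&=-2\tau(N_1-N_2)^2-(c_1+c_2)\big(\gamma\sigma_1\sigma_2-b-\mathbb E[U_1U_2]\big)\\
&\le-2\tau(N_1-N_2)^2 .
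\end{aligned}$$

So $N_1=N_2$ and the first expectation vanishes, which forces $U_1=U_2$ almost surely. Hence $\sigma_1=\sigma_2$, and so $c_1=c_2$. ∎

### C.3 Proof of Lemma 5

*Step 1: Lemma 1 applies to the sums in (4.2).* The summands are symmetric. Those of the second and third sums are stable by Lemma 2(1).

For the first sum, let $\hat c=\operatorname{tr}H^{-1}$, $a_j=\ell''(R_j)$ and $\phi(x)=x/(1+x)$. The Sherman–Morrison formula gives

$$h_m=\phi\big(\ell''(R_m)X_m^\top G(a)X_m\big)\in[0,1],\qquad|\hat c-\operatorname{tr}G(a)|\le1/\rho.$$

Since $\|a-\tilde a\|\le L\|R-\tilde R\|$, (C.1) yields

$$\hat c=c_n+o_{\mathbb P}(1),\qquad h_m=\phi(\lambda_m^2\hat c\,\ell''(R_m))+o_{\mathbb P}(1).$$

By symmetry, the second relation also holds with $1$ in place of $m$. So $h_1=\phi(\lambda_1^2c_n\ell''(\tilde R_1))+o_{\mathbb P}(1)$, which is stability.

For uniform integrability, let $r$ be either $R_m$ or $\bar R$. By (C.2) or by definition, $r=\operatorname{prox}(\kappa\ell)(\tilde R_m)$ for some $0\le\kappa\le(\|X_m\|^2+\lambda_m^2d)/\rho$. Then (A.3) gives $|r-\epsilon_m|\le|X_m^\top\Delta|+\kappa|\ell'(\epsilon_m)|$, and hence

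$$\mathbb E\big[(r-\epsilon_m)^4+\ell'(r)^4+(X_m^\top\beta^*)^4\mid\mathcal F\big]\le C(1+N_n^4+\|\beta^*\|^4).\tag{C.5}$$

The right side has bounded expectation by (C.3). So all summands in (4.2) are bounded in $L_2$.

Now divide (4.2) by $m$ and apply Lemma 1. On the left, replace $(\hat c,\hat\beta)$ by $(c_n,\tilde\beta)$. On the right, replace $R_m$ by $\bar R$, as Lemma 3 and (C.5) permit. With $M_n=\Delta^\top\beta^*$, we obtain

$$\begin{aligned}
\gamma-2\tau c_n&=\mathbb E[\phi(\lambda_m^2c_n\ell''(\bar R))\mid\mathcal F]+o_{\mathbb P}(1),\\
2\tau(B-M_n)&=\mathbb E[\ell'(\bar R)X_m^\top\beta^*\mid\mathcal F]+o_{\mathbb P}(1),\\
2\tau(M_n-N_n^2)&=\mathbb E[\ell'(\bar R)(\bar R-\epsilon_m)\mid\mathcal F]+o_{\mathbb P}(1).
\end{aligned}\tag{C.6}$$

*Step 2: passing to the limit.* By (C.3) and the law of large numbers, there is a constant $K$ with $\mathbb P(N_n>K)\to0$. Realize the data for all $n$ on one probability space. Any subsequence has a further subsequence along which the errors in (C.6) and the quantities

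$$\mathbf 1\{N_n>K\},\qquad\|\beta^*\|^2-B,\qquad\sum_j\big(\Delta_j^4+(\beta_j^*)^4\big)$$

tend to zero almost surely. Fix an outcome of the training variables for which they do. Then $(c_n,N_n,M_n)$ is bounded. Let $(c,N,M)$ be any limit point, and work along a sequence converging to it.

By Lyapunov's central limit theorem and the Cramér–Wold device, the conditional law of $(W_m^\top\Delta,W_m^\top\beta^*)$ converges to that of a centered Gaussian pair $(NZ,Z^*)$ with covariance $M$. Since $W_m$ is independent of $(\lambda_m,\epsilon_m)$ and the proximal map is continuous, we have, conditionally on $\mathcal F$,

$$(\lambda_m,\epsilon_m,\tilde R_m,\bar R,X_m^\top\beta^*)\ \xrightarrow{D}\ (\lambda,\epsilon,\epsilon+\lambda NZ,S,\lambda Z^*).\tag{C.7}$$

By (C.5), the conditional expectations in (C.6) converge too. Evaluating their limits with (C.4) gives

$$\gamma-2\tau c=c\nu,\qquad2\tau(B-M)=\nu M,\qquad2\tau(M-N^2)=\nu N^2-c\,\mathbb E[U^2].$$

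The first relation is the first equation of (4.1). The second then gives $M=2\tau Bc/\gamma$, and substituting this into the third gives the second equation of (4.1).

So a solution exists. By Lemma 4, every limit point has the same deterministic value $(c,N)=(c_\infty,N_\infty)$. Together with (C.7), this proves both limits of the lemma almost surely along the further subsequence. As the original subsequence was arbitrary, they hold in probability. ∎

### C.4 Proof of Theorem 2

For bounded Lipschitz $\psi$, Lemmas 2(1), 1, 3 and 5 give, in turn,

$$\frac1n\sum_{i\le n}\psi(\tilde R_i)=\frac1m\sum_{i\le m}\psi(R_i)+o_{\mathbb P}(1)=\mathbb E[\psi(\bar R)\mid\mathcal F]+o_{\mathbb P}(1)\xrightarrow{\mathbb P}\mathbb E[\psi(S_\infty)].$$

Write $\tilde S=\epsilon+\lambda N_\infty Z$. Given $(\lambda,\epsilon)$, both $\tilde S$ and $S_\infty$ are images of $Z$ under increasing bijections of $\mathbb R$. So the distribution functions of $|\tilde S|$ and $|S_\infty|$ are continuous, and strictly increasing on $[0,\infty)$.

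It follows that the empirical quantile $\hat q$ in $\hat C_{\rm uncorr.}$ converges in probability to $q=\operatorname{Quantile}(1-\alpha,|S_\infty|)>0$. By Lemma 5, $\mathbb P(|\tilde R_m|\le t\mid\mathcal F)\xrightarrow{\mathbb P}\mathbb P(|\tilde S|\le t)$ for every $t$. Taking $t=q\pm\delta$ and letting $\delta\to0$ gives

$$\mathbb P(|\tilde R_m|\le\hat q\mid\mathcal F)\xrightarrow{\mathbb P}\mathbb P(|\tilde S|\le q).$$

Since $\ell'(-q)<0<\ell'(q)$, $\lambda^2c_\infty>0$, and $\tilde S$ has full support given $\lambda$,

$$\mathbb P(|\tilde S|\le q)<\mathbb P\big(-q+\lambda^2c_\infty\ell'(-q)\le\tilde S\le q+\lambda^2c_\infty\ell'(q)\big)=\mathbb P(|S_\infty|\le q)=1-\alpha .$$

It remains to identify the constants. Lemma 5 gives $\|\beta^*-\hat\beta_{(m)}\|=N_n\xrightarrow{\mathbb P}N_\infty$. The test residual of $\hat\beta^{Y_m}$ is $R_m(1/(2\tau))$, which by Lemma 2(2) is within $o_{\mathbb P}(1)$ of the residual $R_m(m/(2n\tau))$ used in this section. The last assertion now follows from Lemma 3, $c_n\xrightarrow{\mathbb P}c_\infty$ and (A.3). ∎
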